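# Pipelining LLM Inference: Fluid Memory Limits and the Value of Overtaking

Claude

*Autonomous unpublished manuscript*

## Abstract

The WAIT algorithms of Ao, Luo, Simchi-Levi and Wang are built around the fluid memory requirement $M^*$ of one GPU. We ask what replaces $M^*$ on a pipeline of $p$ identical GPUs. Batch time is affine, with cost $d_1$ per cached token in decode and $d_2\ge d_1$ per prompt token in prefill. All results concern the large-batch limit.

The direct extension of WAIT circulates $p$ balanced micro-batches and needs $pM^*$ tokens of memory. This is optimal when $d_2=d_1$. In general, letting decodes overtake prefills can improve it by a factor approaching $p/2$, and no policy does better. As $p\to\infty$, we determine the minimum memory within a factor $4/3$ at every load, and we find its exact leading constant in heavy traffic. In that deep, heavy-traffic limit, order-preserving schedules gain nothing, and unknown output lengths can cost a constant factor for policies that do not evict.

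## 1 Introduction

A GPU serving a Large Language Model (LLM) pays a fixed overhead for every batch. Large batches spread this overhead, but their Key-Value (KV) caches must fit in memory. Ao et al. [2025] express the resulting requirement as a fluid memory level $M^*$ and design two threshold algorithms around it, WAIT and Nested WAIT. They leave pipeline parallelism as a future direction.

There is a standard answer for pipelines. Keeping $p$ GPUs busy takes $p$ micro-batches, so the pipeline should need $pM^*$ tokens of cache. Each GPU stores a $1/p$ share of each token, so pipelining would save no KV memory per device.

This argument assumes that all requests travel at one speed. A prefill uses much time per token of memory, and a decode uses little. It can therefore pay to move a few decode batches quickly through the pipeline while slow prefill batches keep the other GPUs busy. The price is that every overtaking delays a prefill that holds memory. We determine how these effects balance.

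**Contributions:** In the large-batch model of Section 2, we prove three groups of results.

- **Benchmark:** Every policy that attains the fluid throughput needs memory at least $\max\{2,\beta p\}M^*$, for an explicit $\beta\le1$. This holds at every depth and load. For each $p$, some workloads come arbitrarily close to $2M^*$.
- **Two-Speed WAIT:** An eviction-free policy needs only $(\sqrt{\kappa p}+3)^2M^*$, where $\kappa\le 4\beta/3$ is explicit. It has an $O(1/T)$ throughput gap and bounded expected latency.
- **Exact limit:** For deep pipelines in heavy traffic, we find the optimal constant for known output lengths. We also find it for unknown lengths with a common prompt length and no eviction. The lower bounds rest on an inequality that charges any schedule for its overtaking.

Appendix A discusses earlier work, including systems that already move decodes ahead of prefills.

## 2 Model

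There are $p\ge2$ identical GPUs. Requests of type $j\in[m]$ arrive as independent Poisson processes with rates $\lambda_j>0$. They have input length $l_j\ge1$ and output length $l'_j\ge1$.

A request makes **passes** $k=0,\dots,l'_j$, where pass $k$ has **size** $l_j+k$. Pass $0$ is the prefill, and the others are decodes. Each pass visits GPUs $1,\dots,p$ in order and may wait between them. The next pass can start once it has left GPU $p$.

**Batching dynamics:** A GPU runs one batch at a time, formed from any passes that are ready there. All passes in a batch leave together, after time
$$d_0+d_2\cdot(\text{total prefill size})+d_1\cdot(\text{total decode size}),\qquad d_0>0,\quad d_2\ge d_1>0. \tag{1}$$
The part of (1) beyond $d_0$ is the **work** of the batch. Ao et al. [2025] treat $p=1$ and $d_2=d_1$. We allow $d_2>d_1$ because a prompt token must be computed, whereas a cached token is only read. Write $\varepsilon=d_1/d_2$.

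**Memory:** A request holds $l_j+k$ tokens from the start of pass $k$ on GPU 1 until its next pass starts or it finishes. The total must never exceed the capacity. An evicted request restarts from pass 0. We do not model communication, activation memory, offloading or chunking of prompts.

**Large-batch limit:** System $\zeta$ has rates $\zeta\lambda_j$, coefficients $d_0,d_1/\zeta,d_2/\zeta$, and capacity $\zeta C$. Equivalently, each request has mass $1/\zeta$, and we measure sizes in these units.

Throughput over $[0,T]$ counts $l'_j+1$ tokens for each completed request. Its gap is $\zeta\sum_j\lambda_j(l'_j+1)$ minus its expectation.

**Optimization objective:** Call $C$ **sufficient** if, for every large $\zeta$, some policy has a gap tending to zero as $T\to\infty$. We study the infimum of sufficient capacities in two settings.

- $C_{\rm kn}$ allows eviction and knowledge of all lengths and future arrivals.
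- $C_{\rm un}$ is defined when all $l_j$ are equal. Policies do not evict. They know the rates, but learn about a request's output length only by seeing whether each pass was its last.

Thus $C_{\rm kn}\le C_{\rm un}$. Statements about $C^*$ apply to both. Every upper bound below is achieved by online, eviction-free policies with gap $O(1/T)$ and expected latency bounded uniformly in the arrival time. The constants in these two guarantees depend on all system parameters.

## 3 Fluid Dynamics and Benchmark

Define
$$a_P=\sum_j\lambda_jl_j,\qquad a_D=\sum_j\lambda_j\sum_{k=1}^{l'_j}(l_j+k),\qquad a=a_P+a_D .$$
Each GPU has prefill load $\rho_P=d_2a_P$ and decode load $\rho_D=d_1a_D$. Assume $\rho=\rho_P+\rho_D<1$, and put
$$\tau=\frac{d_0}{1-\rho},\qquad M^*=a\tau,\qquad A=d_1a=\rho_D+\varepsilon\rho_P .$$
A GPU can afford one batch per $\tau$ time units on average. When $d_2=d_1$, $M^*$ is the equilibrium memory of Ao et al. [2025].

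**Balanced micro-batches:** Every $\tau$ time units, start a batch that contains mass $\lambda_j\tau$ of each pass of each type $j$. It takes $d_0+\rho\tau=\tau$ on each GPU. Exactly $p$ batches are in flight, so this timetable uses $pM^*$.

**Theorem 3.1 (Pipeline Benchmark).** *For all $p\ge2$ and $\rho<1$,*
$$\max\{2,\beta p\}\,M^*\le C^*\le pM^*,\qquad \beta=1-\frac{\rho_P\rho_D(1-\sqrt\varepsilon)^2}{A}.$$
*In particular, $C^*=pM^*$ if $p=2$ or $d_2=d_1$.*

## 4 Two-Speed WAIT Algorithm

As in WAIT, requests queue outside the GPUs and enter in prescribed quantities. We now use two batch sizes: work at most $v$ for decode batches and at most $w\ge v$ for prefill batches. Given a cycle length $\Delta$, set
$$\theta=d_0+v,\quad \eta=w-v,\quad W=\rho_P\Delta,$$
$$n_D=\lceil\rho_D\Delta/v\rceil,\quad q=\lceil p\theta/\Delta\rceil,\quad h=\lceil(p-1)\eta/W\rceil .$$

**Algorithm 1** Two-Speed WAIT (fluid timetable)

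```
Lay requests along a line measured in prefill work, types evenly mixed.
Cohort n is [nW, (n+1)W). Divide it into n_D equal groups.
for each cycle n and GPU g, starting at time nΔ + (g−1)θ do
    for i = 1, ..., n_D do
        Run one batch containing, for every k ≥ 1,
        pass k of group i of cohort n − h − 1 − kq
    end for
    Prefill [nW − (g−1)η, (n+1)W − (g−1)η) from left to right,
    starting a new batch at each multiple of w
end for
```

**Key idea:** Decodes advance one GPU every $\theta$ time units. Each GPU lags its predecessor in the prefill stream by $w-v$, which is less than a full batch. This suffices because a prefill batch that meets the decodes is split around them.

**Theorem 4.1 (Two-Speed WAIT).** *For all $p\ge2$ and $\rho<1$,*
$$C^*\le(\sqrt{\kappa p}+3)^2M^*,\qquad \kappa=1-\frac1A\Big(\sqrt{(A-\varepsilon)_+\rho_P}-\sqrt{\varepsilon\rho_D}\Big)_+^2 .$$
*Moreover, $\kappa\le\frac43\beta$.*

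For short pipelines, a variant that never splits batches has smaller overhead.

**Proposition 4.2.** *Let $n_D,n_P$ be positive integers with $\frac{1-\rho}{n_D+n_P}+\frac{\rho_D}{n_D}<\frac1p$. Then*
$$C^*\le(n_D+n_P)\Big(1+\Big(\Big\lceil\frac{p-1}{n_P}\Big\rceil+1\Big)\frac{a_P}{a}\Big)M^* .$$

**Corollary 4.3 (Largest Possible Gain).** *For every $p\ge2$, the supremum of $pM^*/C^*$ over workloads and coefficients is $p/2$. It is approached with a single type.*

*Proof.* Theorem 3.1 gives the upper bound. For the converse, take one type with output length $l'$ and load $\rho=1-1/p$. Choose $d_2/d_1$ so large that $\rho_D<1/(2p)$. Proposition 4.2 with $n_D=n_P=1$ gives $C^*\le2(1+p/(l'+1))M^*$. Let $l'\to\infty$. ∎

## 5 Optimal Memory for Known and Unknown Output Lengths

Let $s_j\in(0,1)$ be the share of prefill in the work of a type-$j$ request. Let $\pi_j$ be the share of type $j$ in the load. For a mix $x$ in the probability simplex, write $s(x)=\sum_jx_js_j$, and put $s=s(\pi)=\rho_P/\rho$. Define
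$$\Phi(\sigma)=1-\sigma+\varepsilon\sigma-(1-\sigma)\Big(\sqrt{(1-\varepsilon)\sigma}-\sqrt\varepsilon\Big)_+^2 . \tag{2}$$
Let $\check\Phi$ be the convex envelope of $x\mapsto\Phi(s(x))$ on the simplex:
$$\check\Phi(\pi)=\min\Big\{\sum_i\omega_i\Phi(s(\pi^i)):\ \sum_i\omega_i\pi^i=\pi\Big\},$$
where the minimum is over finite convex combinations of mixes.

**Theorem 5.1 (Exact Limit).** *Fix $\varepsilon$, the lengths and the mix $\pi$. As $p\to\infty$ and $\rho\uparrow1$, at any relative rates,*
$$\frac{C_{\rm kn}}{pM^*}=\frac{\check\Phi(\pi)}{1-s+\varepsilon s}+O\big(p^{-1/2}+\sqrt{1-\rho}\big).$$
*If the prompt lengths are equal, then also*
$$\frac{C_{\rm un}}{pM^*}=\frac{\Phi(s)}{1-s+\varepsilon s}+O\big(p^{-1/2}+\sqrt{1-\rho}\big).$$

With known lengths, a scheduler can alternate between different mixes of requests. This matters because $\Phi$ need not be convex.

Call a policy **order-preserving** if batches move through the pipeline intact and all GPUs run them in the same order.

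**Theorem 5.2 (Overtaking Is Necessary).** *Fix $\varepsilon$, the lengths and $\pi$. Any capacity that is sufficient for order-preserving policies, even with known lengths, is at least $(p-2)\big(1-O(\sqrt{1-\rho})\big)M^*$.*

**Corollary 5.3.** *In the limit of Theorem 5.1, balanced micro-batches are optimal:*

1. *for known lengths, if and only if $(d_2-d_1)\max_js_j\le d_1$;*
2. *for unknown lengths, if and only if $(d_2-d_1)s\le d_1$;*
3. *for every workload, if and only if $d_2\le(1+\sqrt2)d_1$.*

*Proof.* For $\sigma<1$, the last term of (2) vanishes exactly when $(d_2-d_1)\sigma\le d_1$. This proves (2), and the "if" part of (1). If some type violates the condition, serving it separately makes $\check\Phi(\pi)<1-s+\varepsilon s$. For (3), the supremum of $s_j$ over all lengths is $d_2/(d_2+d_1)$, and $(d_2-d_1)d_2\le d_1(d_2+d_1)$ is equivalent to the stated bound. ∎

## 6 Examples

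The numbers below are evaluations of the theorems, not measurements.

**A finite pipeline:** Take $p=16$, $d_2=200d_1$, $\rho=0.8$, and one type with $l=2000$ and $l'=50$. Then $\rho_D\approx0.1616$ and $a_P/a\approx0.01937$. Theorem 3.1 and Proposition 4.2, with $n_D=5$ and $n_P=2$, give
$$7.3\,M^*\le C^*\le8.3\,M^* .$$
Balanced micro-batches use $16M^*$. In the deep, heavy-traffic limit, the optimal ratio $C^*/(pM^*)$ for this workload is about $0.34$.

**The price of unknown lengths:** Take $d_2=10d_1$, a common prompt length, and output lengths 1 and 100. Then $s_1\ge5/6$ and $s_2<1/11$. If type 1 is rare enough, $s<1/9<s_1$. By Corollary 5.3, $C_{\rm un}/(pM^*)$ tends to 1, while $C_{\rm kn}/(pM^*)$ tends to a smaller constant.

## 7 Conclusion

In the large-batch limit, the single-GPU equilibrium extends to pipelines optimally when prefill and decode tokens cost the same. When they differ, it can overstate the memory requirement by a factor approaching $p/2$. For deep pipelines in heavy traffic, Theorem 5.1 gives the exact saving.

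**Future directions:** At a fixed load, our deep-pipeline bounds still differ by a factor of up to $4/3$. We have not optimized latency, and our policies may wait a long time before admitting a request. Small batches and communication costs also remain open.

## A Related Work

**Single-GPU theory:** Our model, the level $M^*$ and the use of admission quotas come from Ao et al. [2025]. Nie et al. [2026] study stability under KV constraints. Both they and Feng et al. [2026] use memory-time area, which also underlies the bound $\beta pM^*$.

**Pipeline systems:**

- Agrawal et al. [2023] reduce pipeline bubbles by making micro-batches uniform. Jiang et al. [2026] address several further kinds of bubble.
- Zhang et al. [2025] separate prefill and decode in time and keep one decode batch per GPU.
- Zhang et al. [2026] observe that only one resident batch is active on each GPU. *Tokenomics 1* [2026] states the standard conclusion that pipelining does not reduce KV memory per device.
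- The closest mechanisms are those of Lee et al. [2026] and Guo et al. [2026]. The former advance a prefill by one layer group per decode iteration, to avoid reloading expert weights. The latter send decode work ahead of bulk prefill work in a pipeline.

The idea of moving decodes ahead of prefills is therefore not ours. Our contribution is to quantify the memory it can save, with lower bounds over all schedules. We know of no earlier such characterization.

**Techniques:** The delay of slow batches by fast ones resembles the motion of hard rods [Boldrighini et al., 1983]. The function $\Psi$ in Appendix E.2 is an interaction functional in the style of Glimm [1965] and Bony [1987]. No result from these papers is needed.

## B Proof of Theorem 3.1

### B.1 From Timetables to Policies

A **plan** is a feasible finite schedule for divisible requests that starts and ends empty. Its requests follow finitely many **routes**. A route assigns a batch to each pass on each GPU, and a request follows it until it finishes. A plan is **type-blind** if every route carries the types in proportion to the $\lambda_j$.

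**Lemma B.1.** *Suppose a plan occupies $[0,T_0]$, uses memory at most $C$, and serves mass greater than $\lambda_jT_0$ of each type $j$. Then every $C'>C$ is sufficient with known lengths. If the plan is type-blind and prompt lengths are equal, the same holds with unknown lengths. The policies are online and eviction-free, with gap $O(1/T)$ and bounded expected latency.*

The proof is in Appendix E.1.

Each of our timetables admits equal cohorts at regular intervals and finishes each within a bounded time. Build it for slightly larger rates and keep a large finite number of cohorts. The result satisfies Lemma B.1. Since our bounds are continuous in the rates, it suffices to bound the memory of the timetables. In particular, balanced micro-batches give $C^*\le pM^*$.

### B.2 Lower Bounds

Fix $\zeta$ and a policy with vanishing gap. The expected number of unfinished requests at time $T$ is $o(T)$. Hence, almost surely along some sequence $T\to\infty$, the completed mass of type $j$ is $\lambda_jT+o(T)$. Fix such a sample path.

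For each such $T$, delete all unfinished requests and all evicted attempts. Keep the start times of the nonempty batches. This preserves feasibility. Every GPU now performs prefill work $\rho_PT+o(T)$ and decode work $\rho_DT+o(T)$, so it runs at most $T/\tau+o(T)$ batches. We use this reduction again in Appendix D.

For a batch $B$, let $v_B$ and $w_B$ be its decode and prefill work, $c_B=v_B+w_B$, and $m_B$ its total size. Then $d_1m_B=v_B+\varepsilon w_B$.

**The bound $\beta pM^*$.** Simultaneous batches contain different requests, so
$$\sum_Bm_B(d_0+c_B)\le CT,$$
where the sum covers all GPUs. Cauchy–Schwarz gives $d_1m_Bc_B\ge(v_B+\sqrt\varepsilon w_B)^2$. Apply it again over the at most $pT/\tau+o(T)$ batches, and let $T\to\infty$:
$$d_1C\ge pAd_0+p\tau(\rho_D+\sqrt\varepsilon\rho_P)^2=p\tau\big[A-\rho_P\rho_D(1-\sqrt\varepsilon)^2\big]=\beta p\,d_1M^* .$$

**The bound $2M^*$.** List the batches of GPU 1 in order, inserting an empty batch in each idle gap of length at least $d_0$. The list still has at most $T/\tau+o(T)$ entries.

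Two consecutive nonempty entries are separated by less than $d_0$. Every pass of the first needs at least $d_0$ on GPU 2, so it is unfinished when the second starts. Thus any two consecutive entries have total size at most $C$. Pairing the entries gives $aT\le CT/(2\tau)+o(T)$. ∎

## C Proofs of Theorem 4.1 and Proposition 4.2

### C.1 Feasibility and Memory

**Lemma C.1.** *If $0<v\le w$ and $\rho_D/v+\rho_P/w+3/\Delta\le1/\tau$, then Algorithm 1 is feasible and type-blind. Its memory is at most*
$$p\big[a(d_0+v)+(w-v)/d_2\big]+3a\Delta .$$

*Proof.* A cycle has work $\rho\Delta$. It has at most $\rho_D\Delta/v+1$ decode batches and at most $W/w+2$ prefill batches. By the hypothesis, it fits in time $\Delta$.

*Decode precedence.* Each decode batch has work $\rho_D\Delta/n_D\le v$. It therefore ends before the same batch starts on the next GPU, $\theta$ after its own start. A pass takes at most $p\theta\le q\Delta$, so the request is ready $q$ cycles later.

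*Prefill precedence.* Suppose GPU $g$ begins its prefills in cycle $n$ at time $t$ and position $z$. Then GPU $g+1$ begins at time $t+\theta$ and position $z-\eta$. Consider a point $x$ that GPU $g+1$ processes in this cycle.

If $x<z$, GPU $g$ finished it in an earlier cycle. Otherwise GPU $g$ processes it in cycle $n$. Put $b=\lfloor x/w\rfloor$ and $b_0=\lfloor z/w\rfloor$. GPU $g$ finishes the batch containing $x$ no later than
$$t+\big((b+1)w-z\big)+(b-b_0+1)d_0 .$$
GPU $g+1$ starts the batch containing $x$ no earlier than
$$t+\theta+(bw-z+\eta)+(b-b_0)d_0 .$$
These expressions are equal because $\theta+\eta=d_0+w$.

*From prefill to decode.* Since $hW\ge(p-1)\eta$, GPU $p$ finishes cohort $n$ by the end of its cycle $n+h$. That time is at most $(n+h+1+q)\Delta$, so the cohort is ready for pass 1.

*Memory.* Let $F=\rho_D\Delta+n_Dd_0$ be the length of the decode part of a cycle. Cohort $n$ holds its prefill sizes only within
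$$[\,n\Delta+F,\ (n+h+1+q)\Delta+F\,).$$
At most $h+1+q$ cohorts do so at once. Each group holds the size of a given decode pass for at most $q\Delta$, starting from its fixed place in the cycle. Total memory is therefore at most
$$\Delta\big[(h+1+q)a_P+qa_D\big]=\Delta\big[qa+(h+1)a_P\big]. \tag{3}$$
Now use $q\le p\theta/\Delta+1$, $h+1\le p\eta/W+2$ and $a_P\Delta/W=1/d_2$. ∎

### C.2 Choice of Parameters

For $r\in(0,1]$, take $v_0=\tau(\rho_D+r\rho_P)$ and $w_0=v_0/r$. Then $\rho_D/v_0+\rho_P/w_0=1/\tau$, and
$$d_1\big[a(d_0+v_0)+(w_0-v_0)/d_2\big]=\tau G(r),$$
where
$$G(r)=A-(1-r)\big[(A-\varepsilon)\rho_P-\varepsilon\rho_D/r\big]. \tag{4}$$
For real $X$ and $Y>0$,
$$\max_{0<r\le1}(1-r)(X-Y/r)=(\sqrt{X_+}-\sqrt Y)_+^2 .$$
Hence $\min G=\kappa A$.

Use the minimizing $r$. Multiply $v_0$ and $w_0$ by $1+3/\sqrt{\kappa p}$, and take $\Delta=\tau(3+\sqrt{\kappa p})$. The hypothesis of Lemma C.1 holds with equality. The memory is at most
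$$\big[\kappa p+3\sqrt{\kappa p}+3(3+\sqrt{\kappa p})\big]M^*=(\sqrt{\kappa p}+3)^2M^* .$$

### C.3 Comparison with the Benchmark

Write $x=\rho_D$, $y=\rho_P$, $r=\sqrt\varepsilon$ and $z=1-r$. Expanding (4) gives
$$\beta A=x(1-yz^2)+r^2y,$$
$$G(1)-\beta A=xyz^2,\qquad G(r)-\beta A=z(1-y)(rx+r^2y).$$
We show that one of the two differences is at most $\beta A/3$.

If $z(1-y)\le1/3$, the second one is, because $rz\le1/4$ and $1-y\le1-yz^2$.

Otherwise, give the second difference weight $1/(3z(1-y))$ and the first the remaining weight. Their average is
$$\frac{r^2y}{3}+x\Big[\frac r3+yz^2-\frac{yz}{3(1-y)}\Big].$$
The bracket is at most $(1-yz^2)/3$, since $4y(1-y)z\le1$. Thus $\kappa\le4\beta/3$. ∎

### C.4 Proof of Proposition 4.2

Set $\Delta=(n_D+n_P)\tau$ and $\theta=d_0+\rho_D\Delta/n_D$. The hypothesis says that $p\theta<\Delta$, so take $q=1$.

Keep the cycle start times and the decode rule of Algorithm 1. Follow the decodes by $n_P$ equal prefill slots, which fill the cycle exactly. A prefill batch in one slot of GPU $g$ takes the next prefill slot of GPU $g+1$. That slot starts after the batch has ended.

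Cohort $n$ leaves GPU $p$ by cycle $n+h$, now with $h=\lceil(p-1)/n_P\rceil$. The argument for (3) applies and gives the bound. ∎

## D Proofs of Theorems 5.1 and 5.2

Implied constants depend only on $\varepsilon$, the lengths and $\pi$. The maximization used after (4) gives
$$\Phi(\sigma)=\min_{0<r\le1}\big[(1-\varepsilon)(1-\sigma)r+\varepsilon\big]\Big[\frac{1-\sigma}{r}+\sigma\Big]\qquad(0<\sigma<1). \tag{5}$$
The function $\Phi$ is Lipschitz on $[0,1]$ and takes values in $[\varepsilon,1]$. Also,
$$d_1M^*=\tau\rho(1-s+\varepsilon s). \tag{6}$$

### D.1 Upper Bounds

At $\rho=1$, the expression (4) equals the product in (5) with $\sigma=s$. Evaluating (4) at the minimizer of (5) gives $\kappa A\le\Phi(s)+O(1-\rho)$. So Algorithm 1 uses memory $C$ with
$$d_1C\le p\tau\big[\Phi(s)+O(1-\rho+p^{-1/2})\big]. \tag{7}$$
With (6), this is the upper bound for unknown lengths.

For known lengths, take an optimal decomposition $\pi=\sum_i\omega_i\pi^i$, and write $\Phi_i=\Phi(s(\pi^i))$. Define loads $\rho_i$ by
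$$\frac{1-\rho_i}{\rho_i}=\frac{\Phi_i}{\check\Phi(\pi)}\cdot\frac{1-\rho}{\rho}.$$
Run Algorithm 1 on mix $\pi^i$ at load $\rho_i$ for a fraction $\omega_i\rho/\rho_i$ of the time. These fractions sum to 1, and together they serve load $\rho\pi_j$ of type $j$.

Phase $i$ has $d_0/(1-\rho_i)=\tau(\check\Phi(\pi)/\Phi_i)(\rho/\rho_i)$. By (7), every phase therefore satisfies
$$d_1C\le p\tau\big[\check\Phi(\pi)+O(1-\rho+p^{-1/2})\big].$$
Concatenate long truncations of these phases, built for a slightly larger load, and apply Lemma B.1.

### D.2 Work Counters

Let $p\ge3$, let $C$ be sufficient, and put $K=d_1C$. Take a schedule reduced as in Appendix B.2.

Regard the first $d_0$ of each batch as setup. In the remaining **work phase**, the work of each of its passes accrues at a constant rate. Let $P_g(t)$ and $D_g(t)$ be the cumulative prefill and decode work of GPU $g$. Its cumulative setup and idle time is
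$$y_g(t)=t-P_g(t)-D_g(t).$$
These functions are nondecreasing and Lipschitz, with $P_g\ge P_{g+1}$ and $D_g\ge D_{g+1}$. Define the work in flight by
$$J^P=P_1-P_p,\qquad J^D=D_1-D_p,\qquad J=J^P+J^D=y_p-y_1 .$$
Every pass that contributes to $J$ holds memory. Hence $J^D+\varepsilon J^P\le K$, that is,
$$(1-\varepsilon)J^D+\varepsilon J\le K. \tag{8}$$
In particular, $J\le K/\varepsilon$. Every batch also has work at most $K/\varepsilon$.

For a time window, let $\mathcal B$ be the set of batches on GPUs $2,\dots,p-1$ whose work phases lie inside it.

**Lemma D.1 (Overtaking Inequality).** *With integrals taken over the window,*
$$\sum_{B\in\mathcal B}w_Bc_B\le\int J\,dP_1+\int J^P\,dy_p+(K/\varepsilon)^2 .$$
*The same holds with $v_B,D_1,J^D$ in place of $w_B,P_1,J^P$.*

The proof is in Appendix E.2.

### D.3 One Window

Put $\delta=\sqrt{1-\rho}$, and cut $[0,T]$ into windows of length $H=K/\delta$, discarding the remainder. For one window, define:

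- $\sigma H$, the prefill work of GPU 1;
- $x_jH$, the type-$j$ work of GPU 1;
- $\xi K$, the total increase of $y_1+y_p$;
- $\gamma=\delta+\xi$.

Then $\sum_jx_j=1-O(\delta\xi)$.

A request whose work on GPU 1 lies partly inside and partly outside the window holds memory at an endpoint. Such requests have total work $O(K)$. Therefore
$$\sigma=\sum_jx_js_j+O(\delta). \tag{9}$$

We claim that
$$|\mathcal B|\ge(p-2)^2\frac HK\big(\Phi(\sigma)-O(\gamma)\big). \tag{10}$$
This is trivial unless $\gamma$ is below a small constant. In that case, (9) keeps $\sigma$ away from 0 and 1.

The counters of any two GPUs differ by $O(K)$, and batches that cross an endpoint have work $O(K)$. Summing over $\mathcal B$ thus gives
$$\sum w_B=(p-2)\sigma H(1+O(\gamma)),\qquad \sum v_B=(p-2)(1-\sigma)H(1+O(\gamma)). \tag{11}$$

Let $\bar J$ and $\bar J^D$ be the averages of $J$ and $J^D$ over the window. Since $J=y_p-y_1$, we have $|J-\bar J|\le\xi K$ throughout. Also $K^2=\delta KH$. Lemma D.1 therefore gives a number $\bar w=\bar J+O(\gamma K)$ such that
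$$\sum w_Bc_B\le\sigma H\bar w,\qquad \bar v:=\frac{\sum v_Bc_B}{(1-\sigma)H}\le\bar w . \tag{12}$$

While a batch of $\mathcal B$ runs, all its decode work is counted in $J^D$. Hence $\sum v_Bc_B\le H\bar J^D$, and (8) yields
$$(1-\varepsilon)(1-\sigma)\bar v+\varepsilon\bar w\le K(1+O(\gamma)). \tag{13}$$

Finally, Cauchy–Schwarz with (11) and (12) gives
$$|\mathcal B|=\sum\frac{v_B}{c_B}+\sum\frac{w_B}{c_B}\ \ge\ (p-2)^2H(1-O(\gamma))\Big[\frac{1-\sigma}{\bar v}+\frac\sigma{\bar w}\Big]. \tag{14}$$
Multiply by the left side of (13) and use (5) with $r=\bar v/\bar w$. This proves (10).

### D.4 Known Output Lengths

Let $\langle\cdot\rangle$ denote the average over windows. Both $y_1(T)$ and $y_p(T)$ equal $(1-\rho)T+o(T)$. Hence
$$\langle\xi\rangle\le2(1-\rho)H/K+o(1)=2\delta+o(1).$$
GPUs $2,\dots,p-1$ run at most $(p-2)T/\tau+o(T)$ batches in total. Summing (10) gives
$$K\ge(p-2)\tau\big(\langle\Phi(\sigma)\rangle-O(\delta)-o(1)\big). \tag{15}$$

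The mix $\pi$ lies in the relative interior of the simplex. So there is a linear function $\Lambda$ that is at most $\Phi(s(\cdot))$ on the simplex and satisfies $\Lambda(\pi)=\check\Phi(\pi)$.

By (9) and Lipschitz continuity, each window has $\Phi(\sigma)\ge\Lambda(x)-O(\gamma)$. Since $\langle x\rangle=\rho\pi+o(1)$, it follows that
$$\langle\Phi(\sigma)\rangle\ge\check\Phi(\pi)-O(\delta)-o(1).$$
Equations (6) and (15) now give the lower bound on $C_{\rm kn}$.

### D.5 Unknown Output Lengths

Number the requests in order of admission, breaking ties by arrival time. The policy knows nothing about their lengths before admission, so their types are i.i.d.

Let $Z_i$ be the prefill work of request $i$ minus $s$ times its total work. Then $\mathbb EZ_i=0$ and $|Z_i|=O(d_1/\zeta)$. As in (9),
$$|\sigma-s|\le\frac1H\Big|\sum_{i\text{ admitted in the window}}Z_i\Big|+O(\gamma). \tag{16}$$
The reduction in Appendix B.2 deletes at most $\zeta C$ admitted requests, because there is no eviction. Their total effect on these sums does not grow with $T$.

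Group the indices into consecutive blocks of length $b=\lceil\sqrt\zeta\rceil$. The requests admitted in one window form whole blocks and at most two partial blocks.

The sum over a whole block has expected absolute value $O(d_1\sqrt b/\zeta)$. Since $d_1\sum_j\lambda_j\le1$, there are $O(\zeta T/(d_1b))$ whole blocks. Choose the sample path so that it also satisfies the strong law of large numbers for these blocks. Averaging (16) then gives
$$\langle|\sigma-s|\rangle\le O\big(\delta+b^{-1/2}+d_1b/(\zeta H)\big)+o(1).$$
Insert this in (15). Let $T\to\infty$ and then $\zeta\to\infty$, with $C$ fixed. We obtain $K\ge(p-2)\tau(\Phi(s)-O(\delta))$, which completes Theorem 5.1. ∎

### D.6 Order-Preserving Policies

For an order-preserving schedule, there is a single nondecreasing 1-Lipschitz function $f$ with $D_g=f(P_g+D_g)$ for every $g$. Extend $f$ by constants to the real line.

Consider a window starting at $t_0$ with $\gamma$ small, and put $u=t-y_1(t_0)$. Then
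$$P_1+D_1=u+O(\xi K),\qquad P_p+D_p=u-\bar J+O(\xi K).$$
Integrating over the window and cancelling the overlap of the two integrals gives
$$H\bar J^D=\int\big[f(u)-f(u-\bar J)\big]\,du+O(\xi KH)=\bar J(1-\sigma)H+O(\gamma KH).$$
So (8) implies $(1-\sigma+\varepsilon\sigma)\bar w\le K(1+O(\gamma))$.

Use $\bar v\le\bar w$ in (14). This proves (10) with $1-\sigma+\varepsilon\sigma$ in place of $\Phi(\sigma)$. That function is affine, and $\langle\sigma\rangle=\rho s+o(1)$. The summation leading to (15), together with (6), proves Theorem 5.2. ∎

## E Proof of Lemmas

### E.1 Proof of Lemma B.1

We repeat the plan in rounds. Each round has a fixed number of seats, filled by the oldest requests waiting at its start. Batches start at their planned times.

**Known lengths.** If a route carries mass $\mu$ of type $j$, give it $\lfloor\zeta\mu\rfloor$ seats for that type. No batch runs longer than planned, and memory is at most $\zeta C$. For large $\zeta$, each type has more seats than expected arrivals per round.

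**Unknown lengths.** Give a route of total mass $\mu$ exactly $\lfloor(1-\alpha)\zeta\mu\rfloor$ seats, where $\alpha>0$ is small enough to keep the service rate above the arrival rate. Fill vacant seats with simulated requests of independent random types.

The round **fails** if some pass ends with more surviving requests on its route than the plan provides for the next pass. Until then, the planned time and memory bounds hold, because prompt lengths are equal. There are finitely many routes and passes. By Hoeffding's inequality, failure has probability $e^{-\Omega(\zeta)}$.

On failure, start no new passes and let those under way finish. Then complete the round's requests one at a time, residents first. This needs at most $\max_j(l_j+l'_j)$ extra tokens, which fit in $\zeta(C'-C)$ for large $\zeta$. Reserve a fixed additional time $O(\zeta)$ for this recovery.

Thus every round serves all its seats. The round lengths are i.i.d., independent of arrivals, and bounded by some $T_1$. Their mean is $T_0+o(1)$ as $\zeta\to\infty$. Again, seats outnumber expected arrivals per round.

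**Queue bound.** In either case, consider one queue with $S$ seats per round. Its unseated backlog at round starts satisfies
$$R_{n+1}=(R_n+X_n-S)_+ .$$
Here the arrival counts $X_n$ are i.i.d., have finite exponential moments, and have mean below $S$.

Suppose the round running at time $t$ has backlog at least $x>0$. Then, for some $u\ge1$, the preceding $u$ rounds brought at least $uS+x$ arrivals. The first of them started within $(u+1)T_1$ of $t$, and only $O(u+1)$ rounds can start in that interval.

Apply a Chernoff bound from each of these starts. For some $c>0$, the probability of the event is at most
$$\sum_{u\ge1}O(u+1)\,e^{-c(u+x)},$$
uniformly in $t$. The expected number of unfinished requests is therefore bounded in $t$, which gives the $O(1/T)$ gap. An arrival that finds $Q$ requests waiting finishes within $(Q/S+2)T_1$, which bounds its expected latency. ∎

### E.2 Proof of Lemma D.1

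For $1\le g<p$, put
$$E_g=P_g-P_{g+1}\ge0,\qquad J_g=y_{g+1}-y_g\ge0 .$$
Thus $J_g$ is the work done by GPU $g$ and not yet by GPU $g+1$.

Consider a batch $B$ on GPU $g$ with work phase $[u,u']$. None of its passes reaches GPU $g+1$ before $u'$. Hence
$$J_g(u')\ge c_B,\qquad E_g(t)\ge P_g(t)-P_g(u)\quad\text{for }u\le t\le u' .$$
Since $y_g$ is constant on this interval,
$$J_g(t)\ge c_B-\big(y_{g+1}(u')-y_{g+1}(t)\big).$$
Integrate against $dP_g$, and then integrate by parts:
$$w_Bc_B\le\int_u^{u'}J_g\,dP_g+\int_u^{u'}\big(P_g(t)-P_g(u)\big)\,dy_{g+1}(t)\le\int_u^{u'}\big(J_g\,dP_g+E_g\,dy_{g+1}\big).$$
Both measures on the right are nonnegative, and work phases on one GPU are disjoint. So $\sum_{\mathcal B}w_Bc_B$ is at most the integral over the window of
$$\sum_{g=1}^{p-1}\big(J_g\,dP_g+E_g\,dy_{g+1}\big).$$

Substitute $P_g=P_1-\sum_{f<g}E_f$ and $y_{f+1}=y_p-\sum_{g>f}J_g$. The sum becomes
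$$J\,dP_1+J^P\,dy_p-d\Psi,\qquad \Psi=\sum_{1\le f<g\le p-1}E_fJ_g .$$
Since $0\le\Psi\le J^PJ\le(K/\varepsilon)^2$, the first inequality follows. Replacing prefill work by decode work throughout proves the second. ∎
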